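# DR-Audit: Optimal Confidence Intervals for Policy Evaluation using an Untrusted Simulator

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent methods for off-policy evaluation (OPE) combine real and synthetic trajectories into confidence intervals (CIs) that remain valid when the simulator is biased. We ask how much real data such a CI can save when the simulator happens to be right. Consider $S$ states, horizon $H$, returns in $[0,1]$, and a simulator whose target-to-behavior occupancy ratio is at most $W$. We introduce **DR-Audit**, a CI that is valid in finite samples for every real environment. With an exact simulator and $n$ real trajectories, its expected length is at most of order

$$\sqrt{W/n}+WH^{3/2}\sqrt S/n,$$

and simulator error adds a quadratic term. We prove that this rate is optimal in all four parameters, up to constants, when $H^{11}\le S\le 2^{H/2}$. We also prove that, at long horizons, a valid CI that uses only the simulator's returns or value functions needs a number of trajectories at least linear in $S$. An untrusted simulator can therefore reduce the dependence on the number of states to its square root, but no further, and the saving requires using the states it generates.

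## 1 Introduction

OPE estimates the value of a target policy from trajectories collected under a behavior policy. When real trajectories are scarce, one can add synthetic ones from a simulator. Because the simulator may be wrong, Mandyam et al. (2026) ask for CIs whose validity does not depend on its accuracy. Their method DR-PPI corrects the average synthetic return with importance-weighted real returns and is asymptotically valid.

This requirement raises a question about the value of synthetic data. A trusted simulator needs no real data at all. An untrusted one has to be checked, and the check might cost as much data as ignoring the simulator. The variance of DR-PPI illustrates the difficulty. It contains the conditional variance of the importance-weighted return, which no simulator changes and which can be exponential in $H$.

Two natural remedies fall short. A direct test of the simulator's transitions concerns $S^2$ pairs of states, and identity testing on that many outcomes takes order $S$ samples (Paninski, 2008). A doubly robust estimator can use the simulator's occupancy ratios, but the usual bound on its bias assumes that the *real* ratios are bounded. The real environment may instead steer the target policy into states that no real trajectory visits.

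We show that it is enough to check three identities that each involve one state at a time. All three can be checked on pairs of real trajectories that visit the same state at the same stage. Our contributions are as follows.

1. **We introduce DR-Audit** (Section 3), which is valid for every environment and simulator. With an accurate simulator it reaches length $\Delta$ from $O(W/\Delta^2+WH^{3/2}\sqrt S/\Delta)$ real trajectories (Theorem 1).
2. **We prove a matching lower bound**, with no logarithmic gap (Theorem 2 and Corollary 3).
3. **We show that synthetic returns cannot give this saving.** Valid CIs based on them need $\Omega(WSH/(\Delta\log S))$ trajectories (Theorem 4).

## 2 Background

### 2.1 Problem setting

A Markov decision process (MDP) $M$ has $S$ states, finitely many actions and stages $h=1,\dots,H$. It consists of an initial law and, for each stage, a law of $(r_h,s_{h+1})$ given $(s_h,a_h)$. The behavior policy $\pi_b$ and target policy $\pi_e$ are known, Markov, and may depend on the stage. We write $\rho_h=\pi_e(a_h|s_h)/\pi_b(a_h|s_h)$ and $J=\sum_h r_h$.

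We observe $n\ge2$ independent trajectories from $M$ under $\pi_b$. A *simulator* is a second MDP $\tilde M$ on the same spaces, fixed independently of these data. It can be rolled out without limit, so we treat it as known. A tilde marks a quantity computed in $\tilde M$.

### 2.2 Off-policy evaluation with an untrusted simulator

The goal is a CI for $V^{\pi_e}=\mathbb E_{M,\pi_e}[J]$. A procedure $\hat C$ maps the data, the policies and the simulator to an interval, possibly at random. It is **valid** if

$$\mathbb P_M(V^{\pi_e}\in\hat C)\ge1-\alpha\qquad\text{for every }M\text{ and every }\tilde M .$$

We judge a valid procedure by its expected length when $\tilde M$ is equal or close to $M$. The procedure is never told that this is the case.

### 2.3 Related Literature

**CIs for OPE.** Importance sampling gives finite-sample CIs (Thomas et al., 2015), whose length can grow exponentially in $H$. Occupancy ratios avoid this growth (Liu et al., 2018), and we use the doubly robust estimator built from them (Kallus and Uehara, 2020). Guarantees for efficient tabular estimation require sample sizes at least linear in $S$ (Yin and Wang, 2020). The intervals of Jiang and Huang (2020) and Feng et al. (2020, 2021) rely on a function class containing the true value function or ratio. Model selection for OPE compares candidates with one another (e.g., van der Laan et al., 2026). We have a single candidate and assume nothing about its accuracy.

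**Checking an untrusted guess.** The closest precedent is Lee and Barber (2021). They use repeated covariate values to check a guessed regression function, and obtain shrinking CIs for a conditional mean once $n$ exceeds the square root of the support size. Their statistic and ours come from distribution testing (Chan et al., 2014; Acharya et al., 2015), where untrusted advice is known to give quadratic savings (Chiesa and Gur, 2018). U-statistics have also been used to measure Bellman residuals (Feng et al., 2020) and to detect bias in doubly robust estimators (Liu et al., 2020). Our upper bound adds a bias inequality that needs no bound on the real occupancy ratios, and a variance bound with the optimal dependence on $H$.

**Lower bounds.** Hidden random sets of states appear in Paninski (2008) and, for offline reinforcement learning, in Foster et al. (2022) and Jia et al. (2024). Hidden information that is erased by off-target actions appears in work on partial observability (Hu and Wager, 2023). Our constructions use both ideas. The factor $H^{3/2}$ comes from a hidden set that shrinks quadratically over time.

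## 3 Methods

Table 1 collects the notation.

| Notation | Description |
|---|---|
| $d_h^b,\ d_h^e$ | Laws of $s_h$ under $\pi_b$ and $\pi_e$ |
| $V_h,\ Q_h$ | Value functions of $\pi_e$, with $V_{H+1}=0$ |
| $w_h$ | Simulator's ratio $\tilde d_h^e/\tilde d_h^b$, set to $0$ where $\tilde d^b_h=0$ |
| $\omega_h$ | $w_h(s_h)\rho_h$, with $\omega_0=1$ |
| $\delta_h$ | $r_h+\tilde V_{h+1}(s_{h+1})-\tilde Q_h(s_h,a_h)$ |
| $W$ | Upper bound on $\omega_h$ (Assumption 3) |
| $\varepsilon$ | $WH^{3/2}\sqrt S/n$ |
| $q_h(s)$ | $\tilde d_h^e(s)+\varepsilon/S$ |

*Table 1: Notation.*

### 3.1 DR-Audit: Confidence Intervals from a Checked Simulator

For each real trajectory, form the doubly robust score

$$Y=\tilde V_1(s_1)+\sum_{h=1}^H\omega_h\delta_h .$$

Its mean is $V^{\pi_e}$ when the simulator is exact. To bound its bias otherwise, we attach to each trajectory a vector $X=(X^{\rm flow},X^{\rm val},X^{\rm occ})\in\mathbb R^{3HS}$:

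$$
\begin{aligned}
X^{\rm flow}_{h,s}&=\sqrt{H/q_h(s)}\;\big(\omega_{h-1}-w_h(s_h)\big)\,\mathbf 1\{s_h=s\},\\
X^{\rm val}_{h,s}&=\sqrt{H/q_h(s)}\;\omega_h\delta_h\,\mathbf 1\{s_h=s\},\\
X^{\rm occ}_{h,s}&=\big(w_h(s_h)\mathbf 1\{s_h=s\}-\tilde d_h^e(s)\big)\big/\sqrt{Hq_h(s)} .
\end{aligned}
$$

The first block checks that the weights are carried correctly from one stage to the next. The second checks the Bellman equation. The third checks that the reweighted real states have the predicted distribution. Define the **discrepancy** $\Theta$ and its unbiased estimate $U$ by

$$\Theta=\|\mathbb EX\|^2,\qquad U=\frac1{n(n-1)}\sum_{i\ne j}\langle X_i,X_j\rangle .$$

Let $\psi(u)=21(1+\sqrt u)$ and

$$c_\alpha=\sup_{u\ge0}\Big\{\sqrt{32\,\psi(u)(u+\psi(u))/\alpha}-u\Big\}.$$

This is finite because the square root grows like $u^{3/4}$.

> **Algorithm 1: DR-Audit**
> 1. Compute $w_h$, $\tilde d^e_h$ and $\tilde Q_h$ from the simulator.
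> 2. Compute the sample mean $\bar Y$ and unbiased sample variance $\hat\sigma^2$ of the scores.
> 3. Compute $U$ and set $U_+=\max(U,0)$.
> 4. Return the intersection of $[0,1]$ with
>
> $$\bar Y\pm\left[\sqrt{\frac{2\hat\sigma^2\log(8/\alpha)}n}+\frac{28HW\log(8/\alpha)}{3(n-1)}+6U_++(3c_\alpha+1)\varepsilon\right].$$

*Remark (Scaling of the three blocks).* Under an exact simulator, the flow residuals are martingale differences backward in time and the Bellman residuals are martingale differences forward in time. Their noise therefore accumulates like $\sqrt H$. The occupancy residuals can be perfectly correlated across stages, but they affect the bias less and can be given a smaller weight.

### 3.2 Practical considerations

Given step 1, the algorithm takes time $O(nH+SH)$, since $n(n-1)U=\|\sum_iX_i\|^2-\sum_i\|X_i\|^2$. Step 1 may use estimates from rollouts. The validity proof needs only $w_h,\tilde d^e_h\ge0$, $\omega_h\le W$, $\tilde Q_h\in[0,1]$, and that $\tilde V_h$ is the $\pi_e$-average of $\tilde Q_h$.

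## 4 Theoretical Results

**Assumption 1 (Common support).** $\pi_b(a|s)>0$ whenever $\pi_e(a|s)>0$.

**Assumption 2 (Bounded return).** In every MDP considered, rewards are nonnegative, and from any stage and state the remaining rewards sum to at most $1$.

**Assumption 3 (Overlap in the simulator).** For a known $W\ge1$, we have $w_h(s)\pi_e(a|s)\le W\pi_b(a|s)$ for all $h,s,a$.

Assumption 3 can be checked without real data. The occupancy ratios of the real environment are unrestricted.

### 4.1 DR-Audit is always valid, and is short when the simulator is accurate

Let $\sigma^2=\operatorname{Var}(Y)$. Let $\chi^2=\chi^2(p\,\|\,\tilde p)$, where $p$ and $\tilde p$ are the laws of a behavior trajectory in $M$ and $\tilde M$.

**Theorem 1.** *Under Assumptions 1–3, DR-Audit is valid. There are constants $C_\alpha,C'_\alpha$, depending only on $\alpha$, such that for every $M$,*

$$\mathbb E|\hat C|\le C_\alpha\Big(\frac{\sigma}{\sqrt n}+\frac{WH^{3/2}\sqrt S}{n}+\Theta\Big)\le C'_\alpha\Big(\sqrt{\frac Wn}+\frac{WH^{3/2}\sqrt S}{n}+HW\chi^2\Big).$$

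*If $M=\tilde M$, then $\Theta=0$ and $\sigma^2\le W/4$.*

*Remark (Implications).* The interval can be short when $n\ll S$, so that most states are never observed at any given stage. The simulator need not be exact: its error enters through $\Theta$, which is quadratic in the residuals and does not require the individual transition probabilities to be right.

### 4.2 No valid procedure has a better rate

Let $\operatorname{Len}(\hat C)$ be the supremum of $\mathbb E|\hat C|$ over policies and simulators satisfying Assumptions 1–3, when the real environment equals the simulator. Let $\mathcal L^*$ be the infimum of $\operatorname{Len}(\hat C)$ over valid procedures. Below, $c>0$ denotes a universal constant. Both lower bounds use only two actions.

**Theorem 2.** *Let $\alpha\le1/4$, $W\ge2$, $2\le S\le2^{H/2}$ and $\bar H=\min\{H,S^{1/11}\}$. Then*

$$\mathcal L^*\ge c\min\Big\{1,\ \sqrt{\frac Wn}+\frac{W\bar H^{3/2}\sqrt S}{n}\Big\}.$$

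**Corollary 3.** *If also $S\ge H^{11}$, then, up to factors depending only on $\alpha$,*

$$\mathcal L^*\asymp\min\Big\{1,\ \sqrt{\frac Wn}+\frac{WH^{3/2}\sqrt S}{n}\Big\}.$$

*Remark (Implications).* In the hard environments, the target policy slowly funnels half of its probability into nine states. Under the behavior policy, the state at every stage has exactly the distribution the simulator predicts.

The theorem also limits what is possible in continuous state spaces. Such a space contains $\lfloor2^{H/2}\rfloor$ states. Without further restrictions, a CI of small constant length thus needs $\Omega(2^{H/4})$ real trajectories, even with an exact simulator and $\rho_h\le2$.

### 4.3 Synthetic returns are not enough

Call a procedure **return-based** if it uses the simulator only through:

- its initial law and the functions $\tilde Q_h$;
- the law of the sequence $(a_h,\rho_h,r_h)_{h\le H}$, from each initial state and under each of the two policies.

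This is all the information about the simulator that DR-PPI uses. A procedure with no simulator is also return-based.

**Theorem 4.** *Let $\alpha\le1/4$, $W\ge4$ and $2\le H\le S\le2^{H/8}$. Every valid return-based procedure satisfies*

$$\operatorname{Len}(\hat C)\ge c\min\Big\{1,\ \sqrt{\frac Wn}+\frac{WSH}{n\log S}\Big\}.$$

*Remark (Implications).* Exact knowledge of the value function does not remove the linear dependence on $S$. To certify a value, one must also rule out that the target policy goes somewhere unobserved. DR-Audit does this with the simulator's occupancies.

## 5 Comparison with Baselines

The comparison here is analytical. Table 2 gives the worst-case number of real trajectories needed for a small expected length $\Delta$, with an exact simulator, $W\ge4$ and $H^{11}\le S\le2^{H/8}$.

| Procedure | Real trajectories |
|---|---|
| Any valid return-based procedure | $\Omega\big(W/\Delta^2+WSH/(\Delta\log S)\big)$ |
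| Any valid procedure | $\Omega\big(W/\Delta^2+WH^{3/2}\sqrt S/\Delta\big)$ |
| DR-Audit | $O\big(W/\Delta^2+WH^{3/2}\sqrt S/\Delta\big)$ |

*Table 2: Real data required.*

For an example, let states be independent and uniform, and let the only reward be a final Bernoulli$(1/2)$ draw. Let $\pi_b$ be uniform on two actions and let $\pi_e$ always choose the same one, so $W=2$. The importance-weighted return has variance $2^{H-1}-1/4$ given any initial state. With this correction, DR-PPI has variance at least $(2^{H-1}-1/4)/n$ even with an exact simulator. For $S=H^{11}$, DR-Audit reaches any fixed length with $O(H^7)$ trajectories.

## 6 Conclusion

At long horizons, checking a simulator's policy value takes a number of real trajectories proportional to $\sqrt S$. Obtaining a valid CI from synthetic returns alone takes a number at least proportional to $S$. DR-Audit attains the optimal rate without assuming overlap in the real environment.

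**Limitations and future work.** The constants in Algorithm 1 are large and would need sharpening for practical use. We have not optimized the dependence on $\alpha$. The power of $H$ is proved optimal only for $S\ge H^{11}$. The saving requires a simulator built from outside knowledge: by Theorem 4, one fitted only to the same real data cannot provide it in the worst case. Unknown behavior policies and known smoothness in continuous state spaces are left open.

## A Proofs for Theoretical Results

### A.1 Results used

**Empirical Bernstein inequality** (Maurer and Pontil, 2009, Theorem 4). Let $Y_1,\dots,Y_n$ be i.i.d. in an interval of length $R$. With probability at least $1-\delta$,

$$\mathbb EY-\bar Y\le\sqrt{2\hat\sigma^2\log(2/\delta)/n}+\frac{7R\log(2/\delta)}{3(n-1)}.$$

**Poisson approximation** (Arratia et al., 1989, Theorem 2). Let $(I_\iota)$ be finitely many indicators with means $p_\iota$. Suppose each $I_\iota$ is independent of the family of indicators outside a neighborhood $\mathcal N_\iota\ni\iota$. Put

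$$\beta_1=\sum_\iota\sum_{\iota'\in\mathcal N_\iota}p_\iota p_{\iota'},\qquad\beta_2=\sum_\iota\sum_{\iota'\in\mathcal N_\iota\setminus\{\iota\}}\mathbb E[I_\iota I_{\iota'}].$$

Then $(I_\iota)$ is within total variation (TV) distance $4(\beta_1+\beta_2)$ of independent Poisson variables with means $p_\iota$.

### A.2 Proof of Theorem 1

Expectations are under $\pi_b$ in $M$ unless marked otherwise. Assumptions 2 and 3 give $w_h,\omega_h\in[0,W]$ and $\delta_h\in[-1,2]$. Define

$$\mu_h(s)=w_h(s)d_h^b(s),\qquad\nu_h(s)=\mathbb E[\omega_{h-1}\mathbf 1\{s_h=s\}],\qquad\bar\delta_h(s)=\mathbb E_{\pi_e}[\delta_h\mid s_h=s].$$

With operations on vectors taken coordinatewise, set

$$\eta_h=\Big\|\frac{\nu_h-\mu_h}{\sqrt{q_h}}\Big\|,\qquad\zeta_h=\Big\|\frac{\mu_h\bar\delta_h}{\sqrt{q_h}}\Big\|,\qquad\kappa_h=\Big\|\frac{\mu_h-\tilde d^e_h}{\sqrt{q_h}}\Big\|.$$

The three blocks of $X$ contribute $\Theta=\Theta_1+\Theta_2+\Theta_3$, where

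$$\Theta_1=H\sum_h\eta_h^2,\qquad\Theta_2=H\sum_h\zeta_h^2,\qquad\Theta_3=H^{-1}\sum_h\kappa_h^2 .$$

**Lemma 5 (Bias).** *For every $M$, $\;|V^{\pi_e}-\mathbb EY|\le3\Theta+\varepsilon$.*

*Proof.* Let $g_h=V_h-\tilde V_h\in[-1,1]$, and let $P_h$ be the real transition operator under $\pi_e$. The Bellman equation and Assumption 1 give

$$g_h=\bar\delta_h+P_hg_{h+1},\qquad\langle\mu_h,P_hf\rangle=\langle\nu_{h+1},f\rangle\ \text{ for all }f.$$

Since $\nu_1$ is the real initial law and $g_{H+1}=0$,

$$V^{\pi_e}-\mathbb EY=\langle\nu_1,g_1\rangle-\sum_h\langle\mu_h,\bar\delta_h\rangle=\sum_h\langle\nu_h-\mu_h,g_h\rangle .$$

Put $t_h^2=\langle q_h,g_h^2\rangle$ and $t^2=\sum_ht_h^2$. By Cauchy–Schwarz,

$$|V^{\pi_e}-\mathbb EY|\le\sum_h\eta_ht_h\le t\sqrt{\Theta/H}.\tag{1}$$

To bound $t$, note that

$$g_h^2=2\bar\delta_hg_h-\bar\delta_h^2+(P_hg_{h+1})^2\le2\bar\delta_hg_h+P_h(g_{h+1}^2).$$

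Integrate against $\mu_h$ and use $g_{h+1}^4\le g_{h+1}^2$ to get

$$\langle\mu_h,g_h^2\rangle\le2\zeta_ht_h+\langle\nu_{h+1},g_{h+1}^2\rangle\le2\zeta_ht_h+\eta_{h+1}t_{h+1}+\langle\mu_{h+1},g_{h+1}^2\rangle,$$

where terms with index $H+1$ vanish. Iterating gives, for every $h$,

$$\langle\mu_h,g_h^2\rangle\le\sum_k(2\zeta_k+\eta_k)t_k\le\big(2\sqrt{\Theta_2}+\sqrt{\Theta_1}\big)\,t/\sqrt H .$$

By the definition of $q_h$, we also have $t_h^2\le\langle\mu_h,g_h^2\rangle+\kappa_ht_h+\varepsilon$. Summing over $h$,

$$t^2\le\sqrt H\big(\sqrt{\Theta_1}+2\sqrt{\Theta_2}+\sqrt{\Theta_3}\big)t+H\varepsilon\le\sqrt{6H\Theta}\,t+H\varepsilon .$$

Hence $t\le\sqrt{6H\Theta}+\sqrt{H\varepsilon}$. By (1), the bias is at most $\sqrt6\,\Theta+\sqrt{\Theta\varepsilon}\le3\Theta+\varepsilon$. ∎

**Lemma 6 (Covariance).** *Let $\Sigma=\operatorname{Cov}(X)$ and $\Lambda=\varepsilon+\sqrt{\varepsilon\Theta}$. For every $M$, $\|\Sigma\|_F\le21n\Lambda$. If $M=\tilde M$, then $\mathbb EX=0$ and $\|\Sigma\|_{\rm op}\le7HW$.*

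*Proof.* We use three facts.

- Both norms are monotone on positive semidefinite matrices.
- For such a matrix, either norm is at most the sum of the norms of the diagonal blocks. To see this, write it as $AA^\top$ and use $A^\top A=\sum_kA_k^\top A_k$, where $A_k$ are the row blocks of $A$.
- A vector $Z$ with at most $H$ nonzero entries satisfies $ZZ^\top\preceq H\operatorname{diag}(Z^2)$.

View $\mu,\nu,q$ as vectors indexed by $(h,s)$. We have $q_h\ge\tilde d^e_h$, $q_h\ge\varepsilon/S$ and $WH^{3/2}\sqrt S=n\varepsilon$. Therefore

$$HW\Big\|\frac\mu q\Big\|\le HW\Big(\sqrt{HS}+\sqrt{\frac{SH\Theta}\varepsilon}\Big)=n\Lambda,\qquad HW\Big\|\frac{\nu-\mu}q\Big\|\le HW\sqrt{\frac{S\Theta}{\varepsilon H}}\le n\Lambda.\tag{2}$$

The first two blocks of $X$ have the form

$$Z_{h,s}=\sqrt{H/q_h(s)}\,z_h\mathbf 1\{s_h=s\},$$

with $z_h=\omega_{h-1}-w_h(s_h)$ or $z_h=\omega_h\delta_h$. Let $\bar z_h(s)=\mathbb E[z_h\mid s_h=s]$, taken to be $0$ if $d^b_h(s)=0$. Write $Z=Z^\circ+\bar Z$ by splitting $z_h$ into $z_h-\bar z_h(s_h)$ and $\bar z_h(s_h)$.

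The matrix $\mathbb E[Z^\circ Z^{\circ\top}]$ is diagonal. Different states at one stage have disjoint indicators. For stages $h<k$, we use the Markov property of the real environment:

- In the flow block, $z_h-\bar z_h(s_h)$ has mean zero given $(s_h,a_h,s_{h+1},\dots)$, and these variables determine $z_k$ and $s_k$.
- In the value block, $z_k-\bar z_k(s_k)$ has mean zero given the history up to $s_k$, and this history determines $z_h$ and $s_h$.

It follows that $\operatorname{Cov}(Z)\preceq\mathbb E[ZZ^\top]\preceq2D^\circ+2H\bar D$, for the diagonal matrices

$$D^\circ_{h,s}=\frac{H\,\mathbb E[z_h^2\mathbf 1\{s_h=s\}]}{q_h(s)},\qquad\bar D_{h,s}=\frac{H\bar z_h(s)^2d_h^b(s)}{q_h(s)}=\sqrt{\frac H{q_h(s)}}\;|\bar z_h(s)|\,|\mathbb EZ_{h,s}| .$$

In particular, $H\|\bar D\|_F\le(\max|\bar z|/W)\,n\sqrt{\varepsilon\Theta}$.

For the flow block, $|\bar z|\le W$ and $D^\circ\le HW(\nu+\mu)/q$ entrywise. By (2), its covariance has Frobenius norm at most $(6+2)n\Lambda$.

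For the value block, $|\bar z|\le2W$ and $D^\circ\le4HW\mu/q$. Its covariance has Frobenius norm at most $(8+4)n\Lambda$.

The occupancy block is a constant vector plus a vector with at most $H$ nonzero entries. Its covariance is $\preceq\operatorname{diag}(W\mu/q)$, which has Frobenius norm at most $n\Lambda$. Adding the three bounds gives $21n\Lambda$.

If $M=\tilde M$, then $\mu_h=\nu_h=\tilde d_h^e\le q_h$ and $\bar\delta_h=0$. So $\mathbb EX=0$ and $\bar Z=0$. The three diagonal blocks then have operator norms at most $2HW$, $4HW$ and $W$. ∎

**Validity.** Let $\theta=\mathbb EX$ and $u=\Theta/\varepsilon$. Splitting $U-\Theta$ into its uncorrelated linear and quadratic parts and applying Lemma 6,

$$\operatorname{Var}(U)=\frac4n\theta^\top\Sigma\theta+\frac{2\|\Sigma\|_F^2}{n(n-1)}\le4\varepsilon^2\psi(u)\big(u+\psi(u)\big).$$

By the definition of $c_\alpha$,

$$\sqrt{2\operatorname{Var}(U)/\alpha}\le(\Theta+c_\alpha\varepsilon)/2.\tag{3}$$

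Chebyshev's inequality now gives $\Theta\le2U+c_\alpha\varepsilon$ with probability at least $1-\alpha/2$. On this event, Lemma 5 bounds the bias by $6U_++(3c_\alpha+1)\varepsilon$.

The score $Y$ lies in an interval of length at most $4HW$. Apply the empirical Bernstein inequality to $Y$ and $-Y$ with $\delta=\alpha/4$. A union bound proves validity.

**Length.** By (3), $\mathbb EU_+\le\Theta+\sqrt{\operatorname{Var}U}\le2\Theta+c_\alpha\varepsilon$. Together with $\mathbb E\hat\sigma\le\sigma$ and $HW/(n-1)\le2\varepsilon$, this gives the first bound.

If $M=\tilde M$, the terms $\omega_h\delta_h$ are martingale differences. Hence

$$\sigma^2=\operatorname{Var}V_1(s_1)+\sum_h\mathbb E[\omega_h^2\delta_h^2]\le W\Big(\operatorname{Var}V_1(s_1)+\sum_h\mathbb E_{\pi_e}[\delta_h^2]\Big)\le W\operatorname{Var}_{\pi_e}(J)\le\frac W4 .$$

The second inequality uses the orthogonal decomposition $J=V_1(s_1)+\sum_h\delta_h+\sum_h\big(Q_h(s_h,a_h)-V_h(s_h)\big)$ under $\pi_e$.

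For general $M$ with $\chi^2<\infty$, Cauchy–Schwarz gives $|\mathbb Ef-\tilde{\mathbb E}f|^2\le\chi^2\,\tilde{\mathbb E}f^2$ for any function $f$ of a trajectory. Take $f=\langle v,X\rangle$ for unit vectors $v$. Lemma 6 then gives $\Theta\le7a$, where $a=HW\chi^2$.

Next take $f=(Y-\tilde{\mathbb E}Y)^2$, for which $\tilde{\mathbb E}f\le W/4$ and $\tilde{\mathbb E}f^2\le4H^2W^3$. Then $\sigma^2\le W/4+2HW^{3/2}\sqrt{\chi^2}$. Since $HW/n\le\varepsilon$,

$$\frac{\sigma^2}n\le\frac W{4n}+2\sqrt{a\varepsilon W/n}\le\big(\sqrt{W/n}+a+\varepsilon\big)^2 .$$

This proves the second bound. ∎

### A.3 Proof of Theorem 2

**Lemma 7 (Two priors).** *Let $\alpha\le1/4$, and let $\hat C$ cover $V^{\pi_e}$ with probability at least $1-\alpha$ in every MDP. Take two priors, supported on MDPs with values $v$ and $v+\Delta$ respectively. If the resulting laws of the data are within TV distance $1/4$, then $\mathbb E|\hat C|\ge\Delta/4$ under the first prior.*

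*Proof.* Under the first prior, $\hat C$ contains $v$ with probability at least $3/4$ and contains $v+\Delta$ with probability at least $1/2$. So it contains both with probability at least $1/4$. ∎

**The first term.** Use a single state. At stage 1, $\pi_e$ plays action 1 and $\pi_b$ plays it with probability $1/W$. Afterwards the policies agree. The only reward follows action 1 at stage 1.

Let this reward be Bernoulli$(1/2)$ in the simulator and Bernoulli$(1/2+\Delta)$ in the alternative, with $\Delta=\frac18\min\{1,\sqrt{W/n}\}$. The Kullback–Leibler (KL) divergence of the alternative data law from the simulator's is at most $4\Delta^2n/W\le1/16$. Pinsker's inequality and Lemma 7 give

$$\mathcal L^*\ge\tfrac1{32}\min\{1,\sqrt{W/n}\}.\tag{4}$$

**The funnel.** Fix integers $L\ge3$ and $j\ge0$, and put $N=2^{j+1}L^2$ and $T=L-2+j$. Define

$$m_h=\frac{(L+1-h)^2}{2L^2}\quad(1\le h\le L-2),\qquad m_{h+1}=\frac{m_h}2\quad(L-2\le h<T).$$

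Each $Nm_h$ is an integer, $m_1=1/2$, $Nm_T=9$, and $m_h/2\le m_{h+1}\le m_h$.

Consider a *corridor* with $T$ stages and $N$ states. In it, $\pi_b$ is uniform on $\{0,1\}$ and $\pi_e$ plays 1. In the environment $M_0$, all states are independent and uniform and all rewards are zero.

Given sets $B_h$ of size $Nm_h$, define $M_B$ as follows. The first state is uniform, and the *label* at stage $h$ is $\ell_h=\mathbf 1\{s_h\in B_h\}$.

- Action 1 keeps the label.
- Action 0 draws a new label from Bernoulli$(2m_{h+1}-m_h)$.
- The next state is uniform among the states with the resulting label.
- The only reward is $\ell_T$, at stage $T$.

The value of $\pi_e$ in $M_B$ is $1/2$. Under $\pi_b$, induction gives $\mathbb P(\ell_h=1)=m_h$, so every $s_h$ is uniform.

**Lemma 8.** *Draw the sets $B_h$ independently and uniformly. For $n$ behavior trajectories, the TV distance between $M_0$ and the mixture of the $M_B$ is at most*

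$$\frac{9n}N+\frac{32n\sqrt T}{L^2\sqrt N}+\frac{16(3n^3T+n^2T^2)}{N^2}.$$

*Proof.* A nonzero reward is observed with probability at most $nm_T=9n/N$. At this cost, set all rewards to zero.

*Step 1: reduction to collisions.* Let $I_{h,ik}$ indicate that trajectories $i$ and $k$ share a state at stage $h$. Both data laws are invariant under renaming the states separately at each stage. So under both, given the actions and $I$, the states are uniform over all arrays with those collisions. It suffices to compare the laws of $I$ given the actions. Under $M_B$ this law does not depend on $B$, so fix $B$.

*Step 2: collision probabilities.* Let $\lambda_{i,h}$ be the probability that trajectory $i$ has label 1 at stage $h$, given its actions. Its mean is $m_h$. Given the actions, $I_{h,ik}$ has mean

$$p_{h,ik}=\frac{\lambda_{i,h}\lambda_{k,h}}{Nm_h}+\frac{(1-\lambda_{i,h})(1-\lambda_{k,h})}{N(1-m_h)}=\frac1N\Big(1+\frac{(\lambda_{i,h}-m_h)(\lambda_{k,h}-m_h)}{m_h(1-m_h)}\Big).$$

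Hence $\mathbb E(Np_{h,ik}-1)^2=v_h^2$, where $v_h=\operatorname{Var}(\lambda_{i,h})/(m_h(1-m_h))\le1$.

The variable $\lambda_{i,h+1}$ equals $\lambda_{i,h}$ or $2m_{h+1}-m_h$, each with probability $1/2$. So $y_h=\operatorname{Var}(\lambda_{i,h})/m_h$ satisfies $y_1=0$ and

$$y_{h+1}=\frac{m_h}{2m_{h+1}}\,y_h+\frac{(m_h-m_{h+1})^2}{m_{h+1}} .$$

For $h<L-2$, the coefficient is at most $8/9$ and the last term is at most $3/L^2$. Thus $y_h\le27/L^2$ for $h\le L-2$. Afterwards $y_{h+1}=y_h+m_{h+1}$, and these increments sum to at most $m_{L-2}<5/L^2$. Therefore $v_h\le2y_h\le64/L^2$ for all $h$.

*Step 3: Poisson approximation.* Call a maximal stretch of stages of one trajectory joined by action 1 a *run*. Given the actions, the states in different runs are independent. Each indicator depends on two runs. Let its neighborhood consist of the indicators that use either of them. We bound the averages of $\beta_1$ and $\beta_2$ over the actions.

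First consider $I_{h,ik}$ and $I_{h',il}$ with $i,k,l$ distinct. They are neighbors exactly when $h$ and $h'$ lie in one run of $i$, which has probability $2^{-|h-h'|}$. Given trajectory $i$, the states of $k$ at stage $h$ and of $l$ at stage $h'$ are independent and uniform. So this pair contributes $2^{-|h-h'|}/N^2$ to each average. All such pairs together contribute at most $3n^3T/N^2$.

Next consider $I_{h,ik}$ and $I_{h',ik}$. Step 2 and Cauchy–Schwarz give $\mathbb E[p_{h,ik}p_{h',ik}]\le2/N^2$. For $h\ne h'$, conditioning on the labels gives

$$\mathbb E[I_{h,ik}I_{h',ik}]=\frac1{N^2}\sum_{x,x'\in\{0,1\}}\frac{\mathbb P(\ell_h=x,\ell_{h'}=x')^2}{\mathbb P(\ell_h=x)\,\mathbb P(\ell_{h'}=x')}\le\frac2{N^2}.$$

These pairs contribute at most $n^2T^2/N^2$ to each average.

The same bounds hold under $M_0$, where every mean is $1/N$. The two Poisson approximations therefore cost at most $16(3n^3T+n^2T^2)/N^2$ in total.

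*Step 4: comparison of the Poisson laws.* We have $\mathrm{KL}(\mathrm{Poi}(p)\,\|\,\mathrm{Poi}(1/N))\le(Np-1)^2/N$. Averaged over the actions, the KL divergence between the two Poisson families is thus at most

$$\frac{n^2}{2N}\sum_hv_h^2\le\frac{n^2T}{2N}\Big(\frac{64}{L^2}\Big)^2 .$$

Pinsker's and Jensen's inequalities give the middle term of the lemma. ∎

**The second term.** If $S$ is below a universal constant, the theorem follows from (4). Otherwise set $L=\lfloor\bar H/2\rfloor\ge3$, and take the largest $j$ with $N\le S-1$. Then $N\ge S/4$ and $j\le\log_2S\le H/2$. Hence $T+1\le H$, $T=O(L)$ and $L^{11}\le4N$.

Let $n_0=c_0L^{3/2}\sqrt N$ with $c_0\le1$. For at most $n_0$ trajectories, every term in Lemma 8 is $O(c_0)$. Choose the universal constant $c_0$ so that their sum is at most $1/8$.

Now prepend one stage. The initial state is a *gate* with probability $p=\min\{1,Wn_0/(16n)\}$, and otherwise an absorbing *sink* with no reward. At the gate, $\pi_e$ plays 1 and $\pi_b$ plays 1 with probability $2/W$. Action 1 enters the corridor and action 0 leads to the sink. The corridor ends in the sink, where both policies play 1.

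Let the simulator be this MDP with corridor $M_0$. It satisfies Assumption 3: in the corridor $w_h=W/2$ and $\rho_h\le2$, and at the gate and sink $\omega_h\le W/2$.

The number of real trajectories entering the corridor has the same law in all these environments, with mean at most $n_0/8$. It exceeds $n_0$ with probability at most $1/8$. So the data laws under the simulator and under the mixture are within TV distance $1/4$. Their values are $0$ and $p/2$, and Lemma 7 gives $\mathcal L^*\ge p/8$.

Combining this with (4) proves Theorem 2. Corollary 3 follows from Theorems 1 and 2. ∎

### A.4 Proof of Theorem 4

If $S$ is below a universal constant, so is $H$, and (4) suffices. Assume $S$ is large, and put

$$N=\Big\lfloor\frac{S-3}2\Big\rfloor,\quad T=2+\lceil5\log_2S\rceil,\quad R=1+\lceil2\log_2S\rceil,\quad K=\Big\lfloor\frac{H-1}{T+R}\Big\rfloor .$$

Since $H\ge8\log_2S$, we have $K\ge1$ and $K\ge cH/\log S$. Let $p=\min\{1,WKN/(128n)\}$.

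**Construction.** The target policy always plays 1. Stage 1 has a gate of probability $p$ and a sink, as before, but $\pi_b$ now passes the gate with probability $4/W$.

The later stages contain $K$ consecutive blocks of length $T+R$. A trajectory that passes the gate enters a uniformly random block and waits in a *lobby* state until that block begins. This is Markov because transitions may depend on the stage. In the lobby and sink, both policies play 1. Inside a block, $\pi_b$ is uniform on $\{0,1\}$.

The environment $M_{\phi,\vartheta}$ depends on signs $\phi_h(x)\in\{\pm1\}$ and one more sign $\vartheta$. Each block has two parts.

- **A corridor of $T$ stages.** Its states are pairs $(x,y)\in\{1,\dots,N\}\times\{\pm1\}$, with label $y\phi_h(x)$. The coordinate $x$ is drawn uniformly afresh at every stage. The label starts at $+1$, is kept by action 1, and is redrawn uniformly by action 0. From the last stage, the trajectory enters the lock if its label equals $\vartheta$, and the sink otherwise.
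- **A lock of $R$ stages**, with one state per stage. Action 0 leads to the sink. Playing 1 at all $R$ stages pays $\mathbf 1\{\vartheta=+1\}$ and then leads to the sink.

Each stage uses at most $2N+3\le S$ states. The value is $0$ if $\vartheta=-1$ and $p$ if $\vartheta=+1$.

**The simulators.** Every $M_{\phi,-1}$ satisfies Assumption 3. In a corridor, the behavior label is $+1$ with probability at least $1/2$, so $w_h\le W/2$ and $\rho_h\le2$. The target policy never enters a lock. At the gate and lobby, $\omega_h\le W/4$. If a fraction $f$ of the corridors has ended, the sink has target mass $1-p+pf$ and behavior mass at least $1-p+2pf/W$. So $w_h\le W/2$ there.

All these simulators have the same initial law, $\tilde Q_h\equiv0$, and the same laws of $(a_h,\rho_h,r_h)_h$. A return-based procedure therefore applies the same rule to the data for all of them. Draw the signs $\phi$ independently and uniformly. By Lemma 7, it remains to show that the mixtures for $\vartheta=\pm1$ are within TV distance $1/4$.

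**Counts and rewards.** The number of trajectories entering a given block is binomial with mean at most $N/32$. By Chernoff's bound, it exceeds $N/4$ with probability at most $2^{-N/4}$. Since $K\le S$ and $S$ is large, all counts are at most $N/4$ except with probability $1/8$.

Condition on an assignment of trajectories to blocks with such counts. Its law does not depend on $(\phi,\vartheta)$. A reward is then observed with probability at most $(KN/4)2^{-R}\le1/16$. At this cost, set all rewards to zero.

**Symmetry.** Form a graph on the pairs $(h,x)$, with one edge for each observed transition within a corridor under action 1. Its law does not depend on $(\phi,\vartheta)$. Call a path that joins the first and last stages of a corridor a *crossing*.

The likelihood depends on $(\phi,\vartheta)$ only through three kinds of quantities:

- the values of $\phi$ at first-stage vertices;
- the products of $\phi$ at the two ends of each edge;
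- the values of $\vartheta\phi$ at last-stage vertices.

Suppose there is no crossing. Flip $\vartheta$, and flip $\phi$ on every component that meets a last stage. This changes none of the three kinds of quantities and preserves the prior on $\phi$. So the two mixtures agree on all data sets without a crossing.

**Probability of a crossing.** Fix a block with $n'\le N/4$ trajectories. A crossing contains a self-avoiding path of $T-1$ edges that starts at the first stage. There are $n'$ choices for its first edge.

Each later edge either continues along the same trajectory, or is one of at most $2n'$ transitions of other trajectories incident to the current stage. The second case requires two $x$-coordinates to coincide. On a self-avoiding path these coincidences involve disjoint sets of coordinates, so they are independent and each has probability $1/N$. Independently, each transition uses action 1 with probability $1/2$. The expected number of such paths is therefore at most

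$$\frac{n'}2\Big(\frac12+\frac{n'}N\Big)^{T-2}\le\frac N8\Big(\frac34\Big)^{T-2}\le\frac N{8S^2}.$$

Summing over the $K\le S$ blocks, a crossing has probability at most $1/16$.

The TV distance is thus at most $1/8+1/16+1/16=1/4$. Lemma 7 gives $\operatorname{Len}(\hat C)\ge p/4$, which together with (4) proves the theorem. ∎
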